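# Distribution-Free Regret Bounds for Admission Control and Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

General regret bounds for reinforcement learning grow with the number of states, and for continuous states they require smoothness. The known ways around this in admission control rely on exponential service times. We consider admission control of a $GI/GI/c/S$ queue, and more generally admission and routing in a network without overtaking. The inter-arrival law, the frequencies of $m$ job classes and $K$ service laws are all unknown, and the laws are arbitrary apart from a bound on their range or tails. The benchmark is the best policy that knows these laws and observes the whole past, including elapsed service times. We give an algorithm whose expected regret after $n$ arrivals is $\tilde O(\sqrt{(K\ell\kappa+m)n}+K\kappa S)$. Here $\ell$ bounds the length of a route, and $\kappa$ bounds the ratio of the longest duration to the mean inter-arrival time. The leading term does not depend on the buffer size $S$. A lower bound $\Omega(\sqrt{K\kappa n})$ shows that its dependence on $K$, $\kappa$ and $n$ is optimal up to logarithms.

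## 1. Introduction

The operator of a finite-buffer queue must decide, at each arrival, whether the job is worth the delay it will impose on later jobs. The reward of a job depends on its class and decreases with its own delay. When the statistics of the system are unknown, these decisions also determine which service times are observed. The regret measures the reward lost while learning.

Weber, Bušić and Zhu (2024) studied the $M/M/c/S$ queue with $m$ classes, unknown arrival rates and a known service rate. They obtained regret $O(S\log T+\sqrt{mT\log T})$ at time $T$. The buffer size thus enters only a lower-order term, although the diameter of the decision process can be exponential in $S$. They left the case of unknown service open.

Their analysis uses a birth-and-death structure that disappears outside the exponential case. With general laws, the state includes the elapsed time of every job in service. With class-dependent laws, it also includes the ordered list of waiting classes. The optimal reward need not even be continuous in the durations. In a $D/D/1/1$ queue with equal inter-arrival and service times, an arbitrarily small increase of the service time halves the throughput.

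We show that square-root regret, with a leading term free of $S$, is nevertheless attainable. It requires no Markov property of the queue length, no parametric family and no density.

### 1.1 Related work

For known parameters, optimal admission policies were characterized by Naor (1969), Miller (1969) and Feinberg and Yang (2011), among others. For unknown parameters, general algorithms pay for the number of states and the diameter (Jaksch et al., 2010). In continuous spaces they need Hölder continuity, and their rates deteriorate with the dimension (Ortner and Ryabko, 2012).

Queueing structure has been exploited mainly in exponential models. Besides Weber et al. (2024), Anselmi et al. (2022; 2023) treat birth-and-death control and partially observed networks. Cohen et al. (2024) obtain instance-dependent bounds for the single-class $M/M/1$ queue with unknown rates. Adler et al. (2022) do so for a multi-server system and ask about other service laws. Chen et al. (2023) allow an unknown general service law, but their benchmark is a static price and capacity. We know of no earlier square-root regret bound against the optimal dynamic admission policy for $GI/GI/c/S$ with unknown laws.

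Shifted empirical distributions come from the theory of monotone stochastic optimization (Guo et al., 2019; 2021). Agarwal et al. (2024) use them for semi-bandit learning. Zhuo and Nagarajan (2026) and Hu and Ghuge (2026) obtain near-optimal bounds there, including bounds free of the support size under strong monotonicity. Harada et al. (2026) study problems beyond the monotone case. In this line of work the problem restarts in every round and the objective of a round is bounded. A queue does not restart, it reveals several service times gradually and concurrently, and one long service can delay $S$ jobs. We borrow the shifted distributions, but we do not use strong monotonicity.

We also use several classical ideas:

- monotonicity of queueing recursions (Kiefer and Wolfowitz, 1955; Baccelli and Foss, 1995);
- phantom customers (Brémaud and Vázquez-Abad, 1992);
- Kingman's (1962) second-moment argument;
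- independence of sequential ranks (Rényi, 1962), in the randomized form used in conformal prediction (Vovk et al., 2005);
- discounting as a device for undiscounted regret (Wei et al., 2020).

### 1.2 Contributions

(i) We introduce the algorithm RANK-AC and bound its regret for arbitrary unknown laws (Theorem 6.2). For a $GI/GI/c/S$ queue with one service law, the bound is $\tilde O(\sqrt{(m+\kappa)n}+\kappa\lceil S/c\rceil)$.

(ii) We prove a lower bound that matches the leading term up to logarithms when routes have bounded length and $m=K$ (Theorem 6.4).

(iii) We show how one stream of observations can both train a pessimistic model and drive an *exact* simulation of that model (Proposition 4.1). The real system follows the simulation and, with high probability, earns at least as much on every job.

(iv) We bound the sensitivity of the optimal value to the laws, with no dependence on $S$ or on a mixing time (Theorem 5.2). The proof needs no description of the optimal policy.

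These results are statistical. RANK-AC solves $O(K\log n)$ planning problems with known laws, and we do not claim that this can be done in polynomial time.

Section 2 defines the problem and Section 3 collects comparison tools. Section 4 describes the algorithm. Section 5 gives the sensitivity bound, Section 6 gives the regret bounds, and Section 7 concludes. All proofs are in the appendix.

## 2. Problem Formulation

### 2.1 Admission and Routing Problem

The network consists of stations, and station $s$ has $c_s$ servers. There are $K$ *types* of operation, each performed at a fixed station. A *route* is a sequence of at most $\ell$ distinct types. Each class $i\in\{1,\dots,m\}$ has a known set of permitted routes.

The network starts empty. Job $j$ arrives at time $T_j=A_1+\dots+A_j$ and reveals its class $I_j$. The operator then rejects it or gives it a permitted route $a_j$. A rejection is written $a_j=\emptyset$.

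Operations are ordered first by job and then by position in the route, and each station starts its operations in this order. An operation $o$ of duration $X_o$ at station $s$ begins and ends at

$$
B_o=\max\Big\{\mathrm{ready}_o,\ \max_{o'}B_{o'},\ \text{the $c_s$-th largest }E_{o'}\Big\},\qquad E_o=B_o+X_o. \tag{1}
$$

Here $o'$ ranges over the earlier operations at $s$, and missing terms are $-\infty$. The time $\mathrm{ready}_o$ is the end of the previous operation of the same job, or the arrival time if there is none.

Buffer constraints are described by a known finite set $\mathcal B\subset\mathbb N^K$ that is closed under decreasing coordinates. A route is *allowed* if its operations, together with the unfinished operations of earlier jobs, give a vector of counts by type in $\mathcal B$. Let $S$ be the largest coordinate sum in $\mathcal B$.

One station with $\ell=1$ gives the first-in-first-out $GI/GI/c/S$ queue, with a common service law or with class-dependent laws. The model also covers routing to heterogeneous parallel queues, and tandem lines.

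An admitted job earns $r_j=f_{I_j,a_j}(y_j)$, where the vector $y_j$ lists $B_o-T_j$ and $E_o-T_j$ over its operations. A rejected job earns $0$. The functions $f_{i,a}$ are known, measurable and non-increasing in each coordinate.

All inter-arrival times, classes and durations are independent. Class $i$ has unknown probability $p_i$. Inter-arrival times have the unknown survival function $\bar F_0(x)=\mathbb P(A_j>x)$, and durations of type $k$ have the unknown survival function $\bar F_k$.

**Assumption 2.1.** There are known constants $b>0$ and $\kappa\ge1$ such that:

(a) all inter-arrival times and durations lie in $[0,b]$;

(b) $\mathbb E A_j\ge b/\kappa$;

(c) each $f=f_{i,a}$ satisfies $0\le f(0)\le1$ and $f(y)-f(y+b\mathbf 1)\le1$ for all $y\ge0$.

After a change of reward unit, (c) covers class-dependent linear holding costs and all bounded non-decreasing costs, including deadlines. Corollary 6.3 relaxes (a).

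Put $H=\lceil S/c\rceil$ for a single station with $c$ servers and $\ell=1$, and $H=S$ otherwise. The first unfinished operation is always in service, and in the single-station case so are the first $c$. Hence all operations present at a given time end within time $Hb$, and $-H\le r_j\le1$.

### 2.2 Policies and Regret

At arrival $j$, the operator has observed $A_1,\dots,A_j$, the earlier classes and decisions, and the durations of the operations with $E_o\le T_j$. We write $\mathcal F_j$ for this *observation*. It determines all elapsed service times. A policy chooses $a_j$ from $\mathcal F_j$, $I_j$ and private randomness.

Let $\mathrm{OPT}_n$ be the supremum of $\mathbb E\sum_{j\le n}r_j$ over all policies, for the true laws. The expected regret of a learning algorithm with known horizon $n\ge2$ is

$$
\mathcal R(n)=\mathrm{OPT}_n-\mathbb E\sum_{j=1}^n r_j .
$$

By Lemma 3.2 below, any block of $n$ consecutive arrivals earns at most $\mathrm{OPT}_n$ in expectation. Thus $\mathcal R(n)$ also bounds the regret against the optimal long-run reward per arrival.

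Throughout, we write

$$
L=\log((K+m)n),\qquad d=8\kappa,\qquad \gamma=1-1/n .
$$

## 3. Background

### 3.1 Comparing Two Systems

**Lemma 3.1.** Fix the routes.

(a) The begin and end times of job $j$ depend only on jobs $1,\dots,j$. They are non-decreasing in the arrival times and durations, they do not increase when other jobs are deleted, and they commute with a common shift of the arrival times.

(b) If one duration of job $j$ is raised by at most $b$, and jobs $1,\dots,j$ arrive $b$ earlier, then no begin or end time increases.

(c) Raising the durations of operations unfinished at time $t$, even to $+\infty$, does not change which operations begin or end by time $t$, or when they do so.

We will often let the operator run a policy on a *virtual* copy of the network. Some virtual jobs are matched, in order, with real arrivals of the same class, and matched jobs receive the same decision. Unmatched real arrivals are rejected. Unmatched virtual jobs are called *phantoms*.

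**Lemma 3.2.** Suppose that:

(i) the gap between consecutive matched arrivals is at least as long in the real system as in the virtual one;

(ii) no real duration exceeds its virtual counterpart.

Then, at each matched arrival, every matched operation that has ended in the virtual system has also ended in the real one. A route allowed in the virtual system is allowed in the real one, and the job earns at least its virtual reward.

Suppose instead that (ii) fails, by at most $b$, for one operation of a job preceding a matched job $\sigma$. If the real gap before $\sigma$ exceeds the virtual gap by at least $b$, the conclusions still hold from $\sigma$ on.

Suppose also that each virtual duration can be computed once the real operation has ended. The operator can then reconstruct the virtual observation at each matched arrival, by setting the missing durations to $+\infty$ and applying Lemma 3.1(c). We say that the operator *follows* the virtual system.

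### 3.2 Bellman Equation and Pauses

A *finite model* has laws with finite support in $[0,b]$ and class probabilities $q_0,\dots,q_m$. Class $0$ is a null class that must be rejected. Given bonuses $\beta_k\ge0$, put

$$
\beta(a)=\sum_{k\in a}\beta_k,\qquad g_j=r_j+\beta(a_j),\qquad R=\sum_{j\ge1}\gamma^{j-1}g_j .
$$

Let $v$ be the optimal value of $\mathbb E R$.

Later decisions do not affect $r_j$. This is therefore a discounted decision problem with bounded rewards on a finitely branching tree of observations. Its optimal value from arrival $j$ on is a function $V_j$ of $\mathcal F_j$, which we define for all sequences of classes. It satisfies $V_1=v$ and

$$
V_j=\sum_{i=0}^m q_i\max_aQ_j(i,a),\qquad Q_j(i,a)=\mathbb E[g_j+\gamma V_{j+1}\mid\mathcal F_j,I_j=i,a_j=a]. \tag{2}
$$

The maximum is over rejection and the permitted, allowed routes. Choosing a maximizer gives a deterministic optimal policy.

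On the basis of $\mathcal F_j$, the operator may *pause for time $y$ at arrival $j$*. Let

$$
\nu=\min\{i\ge0:A_{j+1}+\dots+A_{j+i}\ge y\}.
$$

The operator rejects arrivals $j,\dots,j+\nu-1$ and matches virtual jobs $j,j+1,\dots$ with real arrivals $j+\nu,j+\nu+1,\dots$. Unless stated otherwise, the virtual gap before job $j$ remains $A_j$. The real gap is then longer by at least $y$.

The variable $\nu$ is independent of the virtual system. The extra discounting therefore multiplies the expected virtual reward from $j$ on by

$$
\mathbb E\gamma^\nu\ge1-u(y)/n,\qquad u(y):=\mathbb E\min(\nu,n). \tag{3}
$$

**Lemma 3.3.** Consider a finite model with mean inter-arrival time at least $b/(4\kappa)$.

(a) Under any policy, the conditional expectation of $\sum_{l\ge j}\gamma^{l-j}g_l$, given $A_j$ and all data of the earlier jobs, is at most $v$.

(b) We have $u(b)\le d$. If $v\le n$, the extra discounting due to a pause for time $y$ at arrival $j$ costs at most $\gamma^{j-1}u(y)$ in conditional expectation.

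(c) We have $\min(v,n)-Hd\le V_j\le v$.

## 4. Rank Coupling for Admission Control

RANK-AC plans in a model with slightly longer services and slightly shorter inter-arrival times than the true ones. It then follows a simulation of that model. Exploration comes from bonuses, which compensate for this pessimism.

If $n<16K\ell dL^3$, the algorithm rejects every job. Otherwise it uses

$$
\varepsilon(N)=5\sqrt{L/N},\qquad \eta=\sqrt{\frac{KL^3}{d\ell n}},\qquad n_0=\lceil1800\kappa L\rceil .
$$

We assume this second case up to and including Proposition 6.1. In particular $\eta d\ell\le1/4$ and $d\le n/2$.

### 4.1 Step 1: Ranks and Confidence Bands

There are $K+1$ streams of samples. Stream $0$ lists the inter-arrival times. Stream $k$ lists the durations of type $k$, in order of admission. We regard each stream as an infinite i.i.d. sequence $X_1,X_2,\dots$ drawn in advance.

Give each sample $t$ two independent uniform variables $\tau_t,\zeta_t$ on $(0,1)$. Say that $s$ *beats* $t$ if $X_s>X_t$, or if $X_s=X_t$ and $\tau_s<\tau_t$. Each stream has a reservoir $\mathcal J$ of indices, initially empty. For $t=1,2,\dots$:

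1. Set $U_t=\big(\#\{s\in\mathcal J:s\text{ beats }t\}+\zeta_t\big)/(|\mathcal J|+1)$, and add $t$ to $\mathcal J$.
2. If $t=N\ge2$ is a power of two, remove a uniformly random subset of $\mathcal J$ so that $N/2$ indices remain. The *training set* $D_N$ is the multiset of removed values.

Thus $|D_N|\ge N/4$, and $|\mathcal J|\ge N/2$ at all later steps.

**Proposition 4.1.** The variables $U_1,U_2,\dots$ and the multisets $D_2,D_4,\dots$ are mutually independent. Each $U_t$ is uniform on $(0,1)$, and each $D_N$ is an i.i.d. sample from the law of the stream. For a service stream, the operator can compute $U_t$ as soon as operation $t$ ends.

The random removal matters. If the training set consisted of the first samples of the stream, its values would carry information about the ranks computed against them.

Let $\bar F^{\rm emp}_N$ be the empirical survival function of $D_N$, with $\bar F^{\rm emp}_1=0$. Let $\hat p_{N,i}$ be the frequency of class $i$ among the first $N$ arrivals. For a stream with survival function $\bar F$, define the unobserved quantile

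$$
W_t=\bar F(X_t)+\tau_t\big(\bar F(X_t-)-\bar F(X_t)\big).
$$

**Proposition 4.2.** There is an event $\mathcal E$ of probability at least $1-1/n$ on which the following hold, for every stream and every power of two $N\le n$:

(a) $\big|\sqrt{\bar F^{\rm emp}_N(x)}-\sqrt{\bar F(x)}\big|\le\varepsilon(N)$ for all $x$, and $|\sqrt{\hat p_{N,i}}-\sqrt{p_i}|\le\varepsilon(N)$ for all $i$;

(b) $|\sqrt{U_t}-\sqrt{W_t}|\le\varepsilon(N)$ for $N<t\le n$;

(c) any $n_0$ consecutive terms of $A_1,\dots,A_n$ sum to at least $b$.

### 4.2 Step 2: Pessimistic Model and Optimistic Bonuses

The *level* of a count $t$ is the largest power of two not exceeding $\max(t,1)$. When the algorithm plans, $N_0$ is the level of the number of jobs already decided. For $k\ge1$, $N_k$ is the level of the number of admitted operations of type $k$.

Write $\varepsilon_k=\varepsilon(N_k)$, and let $e_k(x)$ be the square root of $\bar F^{\rm emp}_{N_k}(x)$ for stream $k$. For $\theta\in[0,1]$ and $0\le x<b$, define

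$$
\begin{aligned}
\sqrt{\bar F_k^\theta(x)}&=\min\big\{1,\ (e_k(x)-\varepsilon_k)^++3\theta\varepsilon_k\big\},\qquad k\ge1,\\
\sqrt{\bar F_0^\theta(x)}&=\big(\min\{1,\ e_0(x)+\varepsilon_0\}-3\theta\varepsilon_0\big)^+ ,
\end{aligned}\tag{4}
$$

and set $\bar F_k^\theta(b)=0$. Also define

$$
q_i=\Big(\big(\sqrt{\hat p_{N_0,i}}-\varepsilon_0\big)^+\Big)^2,\qquad q_0=1-\sum_{i=1}^m q_i,\qquad \beta_k=\frac{432L\varepsilon_k^2}{\eta}. \tag{5}
$$

Let $\mathcal M^\theta$ be the finite model with laws (4) and class probabilities $q$. The model $\mathcal M^0$ has optimistic durations and inter-arrival times, and $\mathcal M^1$ has pessimistic ones. The algorithm uses only $\mathcal M^1$, with bonuses $\beta_k$. The other models serve in the analysis.

### 4.3 Step 3: Exploration

> **Algorithm 1: RANK-AC.** Repeat the following episode until $n$ jobs have arrived.
>
> **Drain.** Reject the next $Hn_0$ arrivals.
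>
> **Update.** At the next arrival, compute the levels, the model $\mathcal M^1$ and the bonuses. Let $\pi$ be the optimal policy given by (2).
>
> **Exploration.** From this arrival on, follow an initially empty virtual network controlled by $\pi$. The virtual classes are the real ones. The virtual counterpart of sample $t$ of stream $k$ is
> $$\hat X_t=\min\{x\ge0:\bar F_k^1(x)\le U_t\}.$$
> End the episode after the first decision that changes one of the $K+1$ levels.

If the real network is not empty at an update, or a step cannot be carried out, the algorithm rejects all remaining jobs.

The sequence of virtual episodes can be defined from the classes, the ranks and the training sets alone, whether or not the real system can follow it. We call this sequence the *virtual process* and denote its rewards, without bonuses, by $\hat r_j$.

Each new virtual variable uses the next unused rank of its stream. By Proposition 4.1, given the virtual past at an update, the virtual durations and inter-arrival times of the episode are independent and have exactly the laws of $\mathcal M^1$.

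**Proposition 4.3.** On $\mathcal E$, the algorithm makes the same decisions as the virtual process, and $r_j\ge\hat r_j$ for every $j\le n$.

**Complexity.** There are at most $1+(K+1)\log_2n$ episodes. Maximizing (2) to within $1/n$ adds at most $1$ to the regret and requires only a finite-depth dynamic program.

## 5. Bounding the Sensitivity

We next bound the value lost in passing from $\mathcal M^0$ to $\mathcal M^1$. A worst-case estimate would charge a long service for all the jobs waiting behind it, which introduces $S$. We instead compare the optimal policy with four simple modifications of itself.

Fix a finite model with bonuses and its optimal policy. Attach to each job $j$ an independent potential duration $X_{jk}$ of each type $k$, which is used if $k\in a_j$. For $x$ in the relevant support, put

$$
\varphi_{jk}(x)=\mathbb E[R\mid X_{jk}=x],\qquad \varphi_{j0}(x)=\mathbb E[R\mid A_j=x].
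$$

For $l>j$, let $G_{lj}$ be the increase in $r_l$ when jobs $1,\dots,j$ arrive $b$ earlier, with all routes and durations unchanged. Lemma 3.1(a) and Assumption 2.1(c) give

$$
0\le G_{l1}\le G_{l2}\le\dots\le G_{l,l-1}\le1. \tag{6}
$$

Put $Y_j=\sum_{l>j}\gamma^{l-1}G_{lj}$.

**Lemma 5.1.** Suppose that the mean inter-arrival time is at least $b/(4\kappa)$ and that $v\le n$. For all $j$, all $k\ge1$ and all support points $x,x'$:

(a) $\varphi_{jk}(x)\le v+\gamma^{j-1}\,\mathbb E\big[\mathbf 1\{k\in a_j\}(1+\beta(a_j))\big]$;

(b) $\mathbb E[Y_j\mid\mathcal F_j,I_j]\le2d\gamma^{j-1}$;

(c) $\mathbb E\big[(\varphi_{jk}(x)-\varphi_{jk}(X_{jk}))\mathbf 1\{X_{jk}>x\}\big]\le\mathbb E\big[\mathbf 1\{k\in a_j,\,X_{jk}>x\}(2d\gamma^{j-1}+Y_j)\big]$;

(d) $\varphi_{j0}(x')-\varphi_{j0}(x)\le\gamma^{j-1}u(x'-x)$.

Part (b) controls $Y_j$ only on average, whereas (c) needs it on the rare event of a long service. The monotonicity in (6) closes this gap. It bounds the correlation between the two by the workload of an auxiliary single-server queue.

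**Theorem 5.2.** Suppose that the mean inter-arrival time of $\mathcal M^1$ is at least $b/(4\kappa)$. Let $v^0$ be the value of $\mathcal M^0$ without bonuses, and let $v^1$ be the value of $\mathcal M^1$ with the bonuses (5). Then

$$
v^1\ge v^0-n\big(4\eta d\ell+9\varepsilon_0\sqrt{dL}\big).
$$

## 6. Regret Analysis

Call an episode of the virtual process *accurate* if the estimates it uses satisfy the inequalities of Proposition 4.2(a). Accuracy is determined at the update.

**Proposition 6.1.** In an accurate episode, every $\mathcal M^\theta$ has mean inter-arrival time at least $b/(4\kappa)$, and

$$
v^0\ge\mathrm{OPT}_n-4n\varepsilon_0\sqrt m-Hd .
$$

Together with Theorem 5.2, this shows that the planned value is nearly optimistic. The regret is then governed by the bonuses paid and the jobs rejected while draining.

**Theorem 6.2.** There is a universal constant $C$ such that, for every network and all laws satisfying Assumption 2.1, RANK-AC has

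$$
\mathcal R(n)\le C\Big(\sqrt{K\ell\kappa\,nL^3}+\sqrt{mnL}+K\kappa HL^2\Big).
$$

The buffer size appears only through $H$. For a loss system, where $c=S$, we have $H=1$.

**Corollary 6.3.** Replace Assumption 2.1(a) by $\bar F_k(x)\le2e^{-x/b}$ for all $x\ge 0$ and $k=0,\dots,K$. With adjusted parameters, RANK-AC has

$$
\mathcal R(n)=\tilde O\big(\sqrt{(K\ell\kappa+m)n}+K\kappa H\big),
$$

where $\tilde O$ hides a fixed power of $L$.

For example, take the $M/M/c/S$ queue with total arrival rate in $[\Lambda_{\min},\Lambda_{\max}]$ and an unknown service rate $\mu\ge\mu_{\min}$. The corollary applies with $b=\max(1/\Lambda_{\min},1/\mu_{\min})$ and $\kappa=b\Lambda_{\max}$. For costs satisfying Assumption 2.1(c), it recovers the dependence on the horizon, $m$ and $S$ of Weber et al. (2024), up to logarithms. It does so without knowing $\mu$, or even that the laws are exponential. Since $\kappa$ is at least the offered load, their bound can be smaller when $\mu$ is known and there are many servers.

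**Theorem 6.4.** There is a universal constant $C'$ with the following property. Let $K,\kappa\ge2$ be integers and let $n\ge C'K\kappa$. There is a single-server loss system with $m=K$ and $\ell=1$ in which every learning algorithm, for some laws satisfying Assumption 2.1, has

$$
\mathcal R(n)\ge\sqrt{K\kappa n}\,/\,C' .
$$

Consider the class of networks with $m\le K$, routes of bounded length and buffer size at most $S$. Its worst-case minimax regret is therefore $\tilde\Theta(\sqrt{K\kappa n})$ for $n\ge C'K\kappa S^2$. The lower bound uses one unknown Bernoulli parameter per service law. In this minimax sense, an arbitrary unknown law costs no more than one unknown number, up to logarithms.

## 7. Conclusion and Future Work

Square-root regret with a leading term independent of the buffer size does not depend on exponential laws or on a birth-and-death structure. It follows from two features of the problem: delays are monotone in the inputs, and the operator can recover from a delay by pausing admissions.

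The absence of overtaking is essential to our proof, because it prevents later jobs from changing earlier rewards. Scheduling with priorities or preemption would need another argument. Heavy-tailed laws, the optimal dependence on $\ell$, and efficient planning are also left open.

## Appendix A. Comparison of Systems

**Proof of Lemma 3.1.** (a) Use induction over the operations in (1). Maxima and $c_s$-th largest values are monotone and commute with shifts. They do not increase when terms are deleted.

(b) Let $o$ be the lengthened operation. By (a), $B_o$ and the times of all earlier operations decrease by exactly $b$. So $E_o$ does not increase, and induction in (1) handles the later operations.

(c) Times larger than $t$ remain so, by (a). Suppose that $B_o\le t$ before the change. By induction, the earlier times that were at most $t$ are unchanged. Each of the three terms in (1) is at most $t$, so each is unchanged, and so is $B_o$. If also $E_o\le t$, then $X_o$ was not modified and $E_o$ is unchanged. ∎

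**Proof of Lemma 3.2.** Fix a matched job $j$, and shift time so that it arrives simultaneously in the two systems. The earlier matched jobs arrive no later in the real system, their durations are no longer, and the phantoms are absent. By Lemma 3.1(a), all real begin and end times up to job $j$ are at most the virtual ones. The conclusions follow, since $\mathcal B$ is closed under decreasing coordinates and the rewards are non-increasing.

In the exceptional case with $j\ge\sigma$, the jobs before $\sigma$ arrive at least $b$ earlier in the real system. Apply Lemma 3.1(b), then Lemma 3.1(a). ∎

**Proof of Lemma 3.3.** (a) Fix the data being conditioned on. An operator with an empty network can treat the first $j-1$ jobs as phantoms and follow the policy from job $j$ on. By Lemma 3.2 this earns at least the conditional expectation in question, and it earns at most $v$.

(b) For a pause of length $y\ge0$, Wald's identity gives $\mathbb E\nu\le(y+b)\cdot4\kappa/b$. So $u(b)\le d$ and $u(Hb)\le Hd$. The bound on the cost follows from (3) and (a).

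(c) The upper bound follows from (a). For the lower bound, pause for time $Hb$, which empties the network, and restart the optimal policy. Since $v\ge0$,

$$
V_j\ge v\,\mathbb E\gamma^\nu\ge\min(v,n)\,\mathbb E\gamma^\nu\ge\min(v,n)-Hd. \qquad ∎
$$

## Appendix B. Ranks and Confidence Bands

The $W_t$ are i.i.d. uniform, by the randomized probability integral transform. Almost surely, $s$ beats $t$ exactly when $W_s<W_t$, and for all $x\ge0$,

$$
X_t>x\iff W_t<\bar F(x). \tag{7}
$$

**Proof of Proposition 4.1.** Call *outputs* the variables $U_t$ and the multisets of removed $W$-values. The indices of the removed samples are not outputs. We prove the following invariant by induction: given the outputs so far, the multiset of $W$-values in the reservoir is distributed as an i.i.d. uniform sample.

Suppose that a new value is added. By exchangeability, its rank is uniform and independent of the enlarged multiset, conditionally on the past outputs. So $U_t$ is uniform and independent of the past outputs, and the invariant is preserved.

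Suppose that a random subset is removed. A uniformly random split of an i.i.d. multiset into parts of given sizes yields two independent i.i.d. multisets. So the removed part is independent of the past outputs, and the invariant is again preserved. By (7), $D_N$ is a function of the removed $W$-values and has the stated law.

Finally, let $s<t$ be operations of the same type. By (1), $s$ began no later than $t$. When $t$ ends, either $s$ has ended and $X_s$ is known, or it has not and $X_s>X_t$. In both cases the operator knows whether $s$ beats $t$. ∎

**Proof of Proposition 4.2.** For $N=1$, parts (a) and (b) are trivial because $\varepsilon(1)\ge1$. Let $N\ge2$.

Let $\hat p$ be the mean of $s$ independent Bernoulli$(p)$ variables. Chernoff's bound and the inequality $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$ give

$$
\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>2\sqrt{L/s}\big)\le2e^{-4L}. \tag{8}
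$$

For (a), apply (8) to the fraction of training $W$-values below $(i/n)^2$, for $i=1,\dots,n$. Monotonicity extends the estimate to all thresholds, with error at most $4\sqrt{L/N}+1/n\le\varepsilon(N)$. Now use (7). For the classes, apply (8) directly.

For (b), condition on $W_t$ and apply (8) to the fraction $\hat p$ of the $s\ge N/2$ reservoir values below $W_t$. Since $|U_t-\hat p|\le1/s$, we obtain

$$
|\sqrt{U_t}-\sqrt{W_t}|\le\sqrt{8L/N}+\sqrt{2/N}\le\varepsilon(N).
$$

Only the largest $N<t$ needs to be considered.

For (c), each sum divided by $b$ has terms in $[0,1]$ and mean at least $1800L$. By the multiplicative Chernoff bound, it is below $1$ with probability at most $e^{-225L}$.

There are at most $2(K+m)n^2$ events in all. Their total probability is at most $4(K+m)n^2e^{-4L}\le1/n$. ∎

**Proof of Proposition 4.3.** On $\mathcal E$, definition (4) gives, for $0\le x<b$ and $k\ge1$,

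$$
\sqrt{\bar F_k^1(x)}\ge\min\Big\{1,\sqrt{\bar F_k(x)}+\varepsilon_k\Big\},\qquad \sqrt{\bar F_0^1(x)}\le\Big(\sqrt{\bar F_0(x)}-\varepsilon_0\Big)^+ .
$$

Every sample $t$ of stream $k$ used in the episode has $t>N_k$ or $N_k=1$. Hence $|\sqrt{U_t}-\sqrt{W_t}|\le\varepsilon_k$.

For a service stream, $X_t>x$ implies $W_t<\bar F_k(x)$ by (7). Then $U_t<\bar F_k^1(x)$, which means $\hat X_t>x$. So $\hat X_t\ge X_t$.

For stream $0$, $\hat X_t>x$ implies $\sqrt{U_t}<\sqrt{\bar F_0(x)}-\varepsilon_0$. Then $W_t<\bar F_0(x)$, which means $X_t>x$. So $\hat X_t\le X_t$.

Now use induction over the arrivals. By Proposition 4.2(c), each drain lasts at least $Hb$. The real network is therefore empty at each update, and the required training values are known. During exploration, Lemma 3.2 and the last part of Proposition 4.1 show that the operator can follow the virtual process, and that $r_j\ge\hat r_j$. ∎

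## Appendix C. Sensitivity of the Optimal Value

### C.1 Four Modifications of the Optimal Policy

**Proof of Lemma 5.1.** Let $\pi$ be the optimal policy.

(a) Modify $\pi$ as follows. If it gives job $j$ a route containing $k$, reject that job and keep it as a phantom. Give the phantom $X_{jk}=x$, draw its other durations from the model, and follow $\pi$ in the virtual system.

The expected virtual reward is $\varphi_{jk}(x)$. By Lemma 3.2, only the reward of the phantom can be lost, and this is at most $\gamma^{j-1}(1+\beta(a_j))$. The modified policy earns at most $v$, which proves (a).

(b) Condition on $(\mathcal F_j,I_j)$. Let $z$ and $y$ be the conditional expectations of $\sum_{l>j}\gamma^{l-1}g_l$ and of $Y_j$. Pause for time $b$ at arrival $j+1$, and follow $\pi$.

Relative to the later jobs, the first $j$ jobs now arrive at least $b$ earlier. Each matched job $l>j$ therefore earns at least $g_l+G_{lj}$. Optimality of $\pi$ gives $(z+y)\,\mathbb E\gamma^\nu\le z$. We have $z\le\gamma^jn$ by Lemma 3.3(a), and $\mathbb E\gamma^\nu\ge1-d/n\ge1/2$. Hence $y\le2d\gamma^j$.

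(c) Suppose that $k\in a_j$, and let $o$ be the corresponding operation. Let $\sigma$ be the first index $l>j$ with $T_l\ge B_o+x$. This index is finite almost surely, and the operator recognizes it when it occurs. At that moment the operator knows whether $X_o>x$: either $o$ has ended, or it has run for at least time $x$ without ending.

Modify $\pi$ only on the event $\{k\in a_j,\ X_o>x\}$. On this event, pause for time $b$ at $\sigma$, and then follow $\pi$ in the virtual system where $X_o$ is replaced by $x$.

The time $B_o$ is the same in the two systems, and $o$ is unfinished in both at every arrival $l$ with $j<l<\sigma$. By Lemma 3.1(c) and induction, the virtual decisions before $\sigma$ coincide with the decisions already made. The last part of Lemma 3.2 then shows that the modification is feasible. On the event in question, we compare real and virtual rewards job by job.

- Jobs before $j$ earn the same in both systems.
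- The times of job $j$ differ by at most $b$, by Lemma 3.1(a) and (b). This job loses at most $\gamma^{j-1}$.
- A job $l$ with $j<l<\sigma$ has virtual reward at most $r_l+G_{lj}$, by Lemma 3.1(b). Here $r_l$ and $G_{lj}$ refer to the unmodified run of $\pi$. Together these jobs lose at most $Y_j$.
- Jobs from $\sigma$ on earn at least their virtual rewards. By Lemma 3.3(b), the extra discounting costs at most $d\gamma^{j-1}$ in conditional expectation.

If $k\notin a_j$, the value of $X_{jk}$ is irrelevant. Thus the expected virtual reward given $X_{jk}>x$ is $\varphi_{jk}(x)$. Since $d+1\le 2d$, the modified policy earns at least

$$
\mathbb E\big[\varphi_{jk}(X_{jk})\mathbf 1\{X_{jk}\le x\}\big]+\mathbb P(X_{jk}>x)\varphi_{jk}(x)-\mathbb E\big[\mathbf 1\{k\in a_j,X_{jk}>x\}(2d\gamma^{j-1}+Y_j)\big].
$$

This is at most $v=\mathbb E\varphi_{jk}(X_{jk})$, which proves (c).

(d) On the event $A_j=x$, pause for time $x'-x$ at arrival $j$, and follow $\pi$ with virtual inter-arrival time $x'$. If $x'\le x$, then $\nu=0$. In either case the real gap is at least $x'$. By Lemmas 3.2 and 3.3(b), the conditional value is at least $\varphi_{j0}(x')-\gamma^{j-1}u(x'-x)$. By optimality it is at most $\varphi_{j0}(x)$. ∎

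### C.2 Proof of Theorem 5.2

Put $\chi(\theta)=\theta\big(1+\tfrac12\log(1/\theta)\big)$, with $\chi(0)=0$. Then

$$
\chi(1)=1,\qquad \chi'(\theta)=\tfrac12\big(1+\log(1/\theta)\big),\qquad 0\le\chi\le1\le2\chi'.
$$

Let $v(\theta)$ be the value of $\mathcal M^\theta$ with bonuses $\chi(\theta)\beta_k$. The mean inter-arrival time is non-increasing in $\theta$, so it is always at least $b/(4\kappa)$.

*Reduction to a derivative.* All the laws (4) are supported on one finite set, and their probabilities are Lipschitz in $\theta$. For a fixed policy, $g_l$ is bounded and depends on at most $(K+1)l$ inter-arrival times and durations. Hence $|\partial_\theta\mathbb Eg_l|\le\mathrm{const}\cdot(l+\chi'(\theta))$, uniformly over policies. So $v(\theta)$ is absolutely continuous, and the discounted series can be differentiated term by term.

We will show that

$$
v'(\theta)\ge-n\big(4\eta d\ell+9\varepsilon_0\sqrt{dL}\big)\quad\text{for almost every $\theta$ with }v(\theta)\le n. \tag{9}
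$$

Since $v(0)\le n$, integrating the derivative of $\min(v(\theta),n)$ then proves the theorem.

Fix $\theta\in(0,1)$ such that $v(\theta)\le n$, $v$ is differentiable at $\theta$, and the supports are constant near $\theta$. The last condition excludes only finitely many points. The value of the policy that is optimal at $\theta$ touches $v(\cdot)$ from below, so it has the same derivative there. Therefore

$$
v'(\theta)=\chi'(\theta)\,\mathbb E\sum_j\gamma^{j-1}\beta(a_j)+\sum_j\sum_{k=0}^K\Delta_{jk}, \tag{10}
$$

where $\Delta_{jk}$ is the integral of $\varphi_{jk}$ against the derivative of the $k$-th law.

For the law under consideration, write $x_1<\dots<x_J$ for its support, $P_i=\mathbb P(X\ge x_i)$ and $P_{J+1}=0$.

*Inter-arrival times.* Here $x_1=0$, and $\partial_\theta P_i=-6\varepsilon_0\sqrt{P_i}$ for $i\ge2$. By Lemma 5.1(d), the increments $\delta_i=\varphi_{j0}(x_i)-\varphi_{j0}(x_{i-1})$ are non-negative, and $\varphi_{j0}(x)-\varphi_{j0}(0)\le\gamma^{j-1}u(x)$. The Cauchy–Schwarz inequality gives

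$$
-\Delta_{j0}=6\varepsilon_0\sum_{i\ge2}\sqrt{P_i}\,\delta_i\le6\varepsilon_0\Big(\sum_{i\ge2}\delta_i\sum_{i\ge2}P_i\delta_i\Big)^{1/2}\le6\varepsilon_0\gamma^{j-1}\sqrt{d\;\mathbb Eu(A)},
$$

where $A$ has the inter-arrival law of $\mathcal M^\theta$.

Let $A'_1,A'_2,\dots$ be independent copies of $A$. If $A'_1+\dots+A'_i<A$, then $A$ is the strict maximum of $i+1$ i.i.d. variables. Hence

$$
\mathbb Eu(A)=\sum_{i=0}^{n-1}\mathbb P(A'_1+\dots+A'_i<A)\le\sum_{i=0}^{n-1}\frac1{i+1}\le2L .
$$

Summing over $j$ yields

$$
\sum_j\Delta_{j0}\ge-9n\varepsilon_0\sqrt{dL}. \tag{11}
$$

*Durations: splitting the derivative.* For $k\ge1$, we have $\partial_\theta P_i=w_k(x_i)P_i$, where

$$
w_k(x_1)=0,\qquad w_k(x_i)=6\varepsilon_k/\sqrt{P_i}\quad(i\ge2).
$$

The function $w_k$ is non-decreasing. Put $\omega_k=\mathbb Ew_k(X_{jk})^2$ and $\omega(a)=\sum_{k\in a}\omega_k$. We have $P_J\ge\theta^2/n$ by (4), and $1-P_{i+1}/P_i\le\log(P_i/P_{i+1})$ for $i<J$. Therefore

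$$
\omega_k=36\varepsilon_k^2\sum_{i=2}^J\frac{P_i-P_{i+1}}{P_i}\le36\varepsilon_k^2\Big(1+\log\frac n{\theta^2}\Big)\le144L\varepsilon_k^2\,\chi'(\theta)=\frac\eta3\,\beta_k\,\chi'(\theta). \tag{12}
$$

For a function $h$ on the support with $h(x_1)=0$, define

$$
\mathcal D(h)=\sum_{i=1}^J\big(h(x_i)P_i-h(x_{i+1})P_{i+1}\big)\varphi_{jk}(x_i),
$$

where the term containing $P_{J+1}$ is zero. Then $\Delta_{jk}=\mathcal D(w_k)$. We split

$$
w_k=\min(w_k,\eta d)+z_k,\qquad z_k=(w_k-\eta d)^+ .
$$

For $h=\min(w_k,\eta d)$, the coefficients in $\mathcal D(h)$ sum to zero. Since $h$ is non-decreasing, the $i$-th coefficient is at most $\eta d\,(P_i-P_{i+1})$. Subtracting $\max\varphi_{jk}$ from $\varphi_{jk}$ and applying Lemma 5.1(a), we obtain

$$
\mathcal D(h)\ge-\eta d\,(\max\varphi_{jk}-v(\theta))\ge-\eta d\,\gamma^{j-1}\,\mathbb E\big[\mathbf 1\{k\in a_j\}(1+\chi(\theta)\beta(a_j))\big]. \tag{13}
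$$

For $h=\mathbf 1\{\cdot>x_i\}$, the quantity $-\mathcal D(h)$ is the left side of Lemma 5.1(c) at $x=x_i$. The function $z_k$ is a non-negative combination of these indicators. So

$$
\mathcal D(z_k)\ge-\mathbb E\big[\mathbf 1\{k\in a_j\}\,z_k(X_{jk})\,(2d\gamma^{j-1}+Y_j)\big]. \tag{14}
$$

*Durations: the upper tail.* Put

$$
Z_j=\sum_{k\in a_j}z_k(X_{jk}),\qquad \bar Z_j=\mathbb E[Z_j\mid\mathcal F_j,I_j],\qquad \xi_j=Z_j-\bar Z_j,\qquad \Omega=\mathbb E\sum_j\gamma^{j-1}\omega(a_j).
$$

Since $z_k\le w_k^2/(4\eta d)$, we have $\bar Z_j\le\omega(a_j)/(4\eta d)$. Lemma 5.1(b) gives

$$
\mathbb E\sum_jZ_j(2d\gamma^{j-1}+Y_j)\le\frac\Omega\eta+\mathbb E\sum_j\xi_jY_j . \tag{15}
$$

To bound the last term, define the auxiliary workload

$$
M_0=0,\qquad M_l=(M_{l-1}+\xi_l-\eta)^+=\max_{1\le i\le l+1}\sum_{j=i}^l(\xi_j-\eta).
$$

By (6), the sequence $(G_{lj})_{j<l}$ is a non-negative combination of indicators of intervals $\{i,\dots,l-1\}$, with total weight at most $1$. Thus $\sum_{j<l}(\xi_j-\eta)G_{lj}\le M_{l-1}$ on every sample path. It follows that

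$$
\sum_j\xi_jY_j\le\eta\sum_jY_j+\sum_l\gamma^{l-1}M_{l-1}. \tag{16}
$$

Given $a_l$ and all data of the earlier jobs, $\xi_l$ has mean zero and variance at most $\omega(a_l)$. Squaring the recursion gives

$$
2\eta\,\mathbb EM_{l-1}\le\mathbb EM_{l-1}^2-\mathbb EM_l^2+\mathbb E\omega(a_l)+\eta^2 .
$$

Multiply by $\gamma^{l-1}$ and sum over $l$. The squared terms contribute $\sum_l(\gamma^l-\gamma^{l-1})\mathbb EM_l^2\le0$. Hence

$$
\sum_l\gamma^{l-1}\mathbb EM_{l-1}\le\frac\Omega{2\eta}+\frac{\eta n}2 .
$$

Also $\sum_j\mathbb EY_j\le2dn$, by Lemma 5.1(b). Substituting in (16) and (15) yields

$$
\mathbb E\sum_jZ_j(2d\gamma^{j-1}+Y_j)\le\frac{3\Omega}{2\eta}+2\eta dn+\frac{\eta n}2 . \tag{17}
$$

*Conclusion.* Sum (13) and (14) over $j$ and $k$. Using (17), the bound $\ell$ on the length of a route and $\eta d\ell\le1/4$, we obtain

$$
\sum_j\sum_{k\ge1}\Delta_{jk}\ge-4\eta d\ell n-\mathbb E\sum_j\gamma^{j-1}\Big(\tfrac14\chi(\theta)\beta(a_j)+\frac3{2\eta}\,\omega(a_j)\Big).
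$$

By $\chi\le2\chi'$ and (12), each of the two terms in parentheses is at most $\tfrac12\chi'(\theta)\beta(a_j)$. The first term of (10) therefore compensates for both. Adding (11) proves (9). ∎

## Appendix D. Regret Analysis

**Proof of Proposition 6.1.** Accuracy and (4) give $\sqrt{\bar F_0}\le\sqrt{\bar F_0^\theta}+3\varepsilon_0$. Taking norms in $L^2[0,b]$ yields

$$
\sqrt{b/\kappa}\le\sqrt{\mathbb E_\theta A}+3\varepsilon_0\sqrt b ,
$$

where $\mathbb E_\theta A$ is the mean inter-arrival time of $\mathcal M^\theta$. The first drain ensures $N_0\ge900\kappa L$, so $3\varepsilon_0\le1/(2\sqrt\kappa)$. Hence $\mathbb E_\theta A\ge b/(4\kappa)$.

Accuracy also gives $\bar F_k^0\le\bar F_k$ for $k\ge1$, $\bar F_0^0\ge\bar F_0$, and $0\le\sqrt{p_i}-\sqrt{q_i}\le2\varepsilon_0$. In particular,

$$
q_0=\sum_{i=1}^m(p_i-q_i)\le4\varepsilon_0\sum_{i=1}^m\sqrt{p_i}\le4\varepsilon_0\sqrt m .
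$$

An operator in $\mathcal M^0$ who knows the true laws can follow any policy for the true system. Randomized quantile couplings turn each observed duration into one that is no shorter, and each inter-arrival time into one that is no longer, with the true laws. Each null arrival is replaced by a phantom, which has class $i$ with probability $(p_i-q_i)/q_0$. Only the rewards of phantoms can be lost. So the optimal total reward over $n$ arrivals in $\mathcal M^0$ is at least $\mathrm{OPT}_n-nq_0$.

On the other hand, $v^0\le n$. By (2) and Lemma 3.3(c), every policy in $\mathcal M^0$ satisfies

$$
\mathbb E\sum_{j=1}^nr_j\le\sum_{j=1}^n\mathbb E[V_j-\gamma V_{j+1}]=v^0-\mathbb EV_{n+1}+\frac1n\sum_{j=2}^{n+1}\mathbb EV_j\le Hd+v^0 .
$$

Combining the two bounds proves the proposition. ∎

**Proof of Theorem 6.2.** If $n<16K\ell dL^3$, then $\mathcal R(n)\le n\le4\sqrt{K\ell dnL^3}$. Assume the contrary.

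*One accurate episode.* Condition on the virtual past at the update. Let $j_0,\dots,j_1$ be the exploration arrivals, where $j_1\le n$. Let $V_j$ be the value function of $\mathcal M^1$ with bonuses, evaluated along the virtual process.

The virtual process has the laws of $\mathcal M^1$, except that the classes have probabilities $p_i\ge q_i$. Rejection is always possible, so $\max_aQ_j(i,a)\ge Q_j(0,\emptyset)$ for every $i$. Equation (2) therefore gives

$$
\mathbb E[\hat r_j+\beta(a_j)+\gamma V_{j+1}\mid\mathcal F_j]=\sum_{i=1}^mp_i\max_aQ_j(i,a)\ge V_j ,
$$

where $\mathcal F_j$ is now the virtual observation.

The event $\{j\le j_1\}$ belongs to $\mathcal F_j$, and $V_{j_0}=v^1\ge V_{j_1+1}$. Summing over the episode and using Lemma 3.3(c), we obtain

$$
\mathbb E\sum_{j=j_0}^{j_1}\big(\hat r_j+\beta(a_j)\big)\ge\frac1n\,\mathbb E\sum_{j=j_0}^{j_1}V_{j+1}\ge\mathbb E\sum_{j=j_0}^{j_1}\frac{\min(v^1,n)-Hd}n .
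$$

Theorem 5.2, Proposition 6.1 and $\mathrm{OPT}_n\le n$ now give

$$
\mathbb E\sum_{j=j_0}^{j_1}\Big(\frac{\mathrm{OPT}_n}n-\hat r_j\Big)\le\mathbb E\sum_{j=j_0}^{j_1}\Big(\beta(a_j)+4\eta d\ell+\varepsilon_0\big(4\sqrt m+9\sqrt{dL}\big)+\frac{2Hd}n\Big). \tag{18}
$$

*Summing over episodes.* When the $t$-th operation of type $k$ is admitted, $N_k\ge t/2$. Its bonus is therefore $O(L^2/(\eta t))$, and all bonuses together amount to $O(KL^3/\eta)$.

At an exploration arrival $j$, we have $N_0\ge j/2$. The sum of $\varepsilon_0$ over these arrivals is thus $O(\sqrt{nL})$. The right sides of (18) sum to

$$
O\Big(\frac{KL^3}\eta+\eta d\ell n+\sqrt{mnL}+L\sqrt{dn}+Hd\Big)=O\Big(\sqrt{K\ell\kappa nL^3}+\sqrt{mnL}+H\kappa\Big).
$$

*Remaining terms.* There are $O(KL)$ drains of $Hn_0$ arrivals each, and each such arrival costs at most $\mathrm{OPT}_n/n\le1$. The drains contribute $O(K\kappa HL^2)$.

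Inaccurate episodes occur only outside $\mathcal E$. By Proposition 4.3, so do jobs with $r_j<\hat r_j$. All real and virtual rewards lie in $[-H,1]$, and $\mathbb P(\mathcal E^c)\le1/n$. These two effects contribute at most $2(H+1)$. ∎

**Proof of Corollary 6.3.** We may assume $n\ge\kappa$, since otherwise rejecting every job suffices. Put $\lambda=\lceil4L\rceil$, and truncate all inter-arrival times and durations at $b'=\lambda b$. The truncated mean inter-arrival time is at least $b/\kappa-2be^{-\lambda}\ge b/(2\kappa)$. After the rewards are divided by $\lambda$, the truncated system satisfies Assumption 2.1 with $b'$ and $\kappa'=2\lambda\kappa$. Run RANK-AC with these parameters.

Let $X^*$ be the largest of the $(K+1)n$ inter-arrival times and potential durations of the first $n$ jobs. Under any policy, the original and truncated systems coincide when $X^*\le b'$. Otherwise their rewards, in the original unit, lie in $[-H\lceil X^*/b\rceil,1]$. The tail assumption gives

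$$
\mathbb E\big[\lceil X^*/b\rceil\,\mathbf 1\{X^*>b'\}\big]=O(Kn\lambda e^{-\lambda})=O(1/n).
$$

So truncation changes the expected total reward of every policy by $O(H)$. Theorem 6.2 completes the proof. ∎

## Appendix E. Lower Bound on the Regret

**Proof of Theorem 6.4.** Take $c=S=1$, $A_j=1$ and $b=\kappa$. Class $k$ has a single route, consisting of type $k$. Put

$$
n'=\lfloor n/32\rfloor,\qquad \delta^2=\frac{(K-1)(\kappa-1)}{8n'} .
$$

If $C'\ge32$, then $\delta\le1/2$.

Class $K$ has probability $1/2$, reward $1$ and duration $0$. Each class $k<K$ has probability $1/(2(K-1))$ and reward $1/4$. Its duration is $\kappa$ with probability

$$
\frac{1+s_k\delta}{2(\kappa-1)},
$$

and is $0$ otherwise. The signs $s_k\in\{-1,1\}$ are unknown.

*Cost of a mistake.* A *cycle* consists of an arrival that finds the server free, together with the arrivals that it blocks. A job of duration $\kappa$ blocks $\kappa-1$ arrivals. Admitting class $k<K$ therefore adds $(1+s_k\delta)/2$ to the mean cycle length.

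Let $\pi^*$ admit class $K$ and the classes with $s_k=-1$. Let $\alpha$ be the fraction of negative signs. The ratio of mean cycle reward to mean cycle length under $\pi^*$ is

$$
\rho=\frac{1/2+\alpha/8}{1+\alpha(1-\delta)/4}\in\Big[\frac12,\ \frac12+\frac\delta8\Big].
$$

Consider the reward of a cycle minus $\rho$ times its length. Its mean is $0$ under $\pi^*$. Admitting a job of class $k<K$, rather than rejecting it, changes the conditional mean by $1/4-\rho(1+s_k\delta)/2$. This change is at least $\delta/8$ if $s_k=-1$, and at most $-\delta/8$ if $s_k=1$. Rejecting class $K$ costs $1$. Call any decision at a free server that differs from that of $\pi^*$ a *mistake*. Each mistake thus costs at least $\delta/8$.

Let $\Gamma$ be the number of cycles that begin among the first $n$ arrivals. Their total length lies between $n$ and $n+\kappa$. Optional stopping gives $\mathrm{OPT}_n\ge\rho n$, and for any algorithm

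$$
\mathcal R(n)\ge\frac\delta8\,\mathbb E[\text{mistakes in the first }\Gamma\text{ cycles}]-\kappa . \tag{19}
$$

*Number of mistakes.* Extend the algorithm beyond arrival $n$ by rejecting every job, and consider the first $n'$ cycles. Compare two sign vectors that differ only at $k$.

The inequality $\mathrm{kl}(a,p)\le(a-p)^2/(p(1-p))$ bounds the divergence of one duration, from $s_k=-1$ to $s_k=1$, by $8\delta^2/(\kappa-1)$. By the chain rule, the divergence between the two laws of the observations is at most

$$
\frac{n'}{2(K-1)}\cdot\frac{8\delta^2}{\kappa-1}=\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Now draw the signs uniformly. The class that opens a cycle is independent of the past and of the signs. Given that this class is some $k<K$, a mistake has probability at least $1/4$. The first $n'$ cycles therefore contain at least $n'/8$ mistakes in expectation.

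Each cycle has mean length at most $2$, so Markov's inequality gives $\mathbb P(\Gamma<n')\le2n'/n\le1/16$. The first $\Gamma$ cycles thus contain at least $n'/16$ mistakes in expectation. By (19), some sign vector satisfies

$$
\mathcal R(n)\ge\frac{\delta n'}{128}-\kappa=\frac1{128}\sqrt{\frac{(K-1)(\kappa-1)n'}8}-\kappa .
$$

For a sufficiently large universal $C'$, this is at least $\sqrt{K\kappa n}/C'$ whenever $n\ge C'K\kappa$. ∎
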